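\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\wm}{\prec_{w}}
\begin{document}
\title[Maximum moments and spectra of expectations]{Maximum moments of sums of independent positive random matrices with proportional mean spectra or rank one}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Consider independent positive semidefinite random matrices with given norm bounds and given eigenvalues of their expectations, and let $p$ be a natural number. If the lists of eigenvalues are proportional, or if the random matrices have rank at most one, we show that diagonal Bernoulli matrices maximize every unitarily invariant norm of the expected $p$th power of the sum. Without either assumption, this holds up to a factor $p^{2}+p+1$. The exact comparison fails in the operator norm for every non-integer $p>0$.
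\end{abstract}
\maketitle

\section{Main results}
\begin{theorem}\label{main}
Fix positive integers $p,n,N$. For $1\leq k\leq N$, let $L_{k}>0$ and $1\geq a_{k1}\geq\ldots\geq a_{kn}\geq 0$. Let $X_{1},\ldots,X_{N}$ be independent, positive semidefinite $n\times n$ random matrices with
\begin{equation}\label{hyp}
\|X_{k}\|\leq L_{k}\quad\text{and}\quad\sum_{i=1}^{r}\lambda_{i}(\E X_{k})\leq L_{k}\sum_{i=1}^{r}a_{ki}\quad(1\leq r\leq n),
\end{equation}
where $\lambda_{1}\geq\ldots\geq\lambda_{n}$ denote the eigenvalues. Suppose that either
\begin{enumerate}[(i)]
\item $a_{ki}=\alpha_{k}\mu_{i}$ for some $\alpha_{1},\ldots,\alpha_{N}\geq 0$ and $\mu_{1}\geq\ldots\geq\mu_{n}\geq 0$, or
\item every $X_{k}$ has rank at most one.
\end{enumerate}
For each $i$, let $f_{1i},\ldots,f_{Ni}$ be independent, with $f_{ki}\in\{0,L_{k}\}$ and $\mathbb{P}(f_{ki}=L_{k})=a_{ki}$. Then
\begin{equation}\label{concl}
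\sum_{i=1}^{r}\lambda_{i}\left(\E\Big(\sum_{k=1}^{N}X_{k}\Big)^{p}\right)\leq\sum_{i=1}^{r}\E\Big(\sum_{k=1}^{N}f_{ki}\Big)^{p}\quad(1\leq r\leq n).
\end{equation}
Equality holds for all $r$ when $X_{k}=\mathrm{diag}(f_{k1},\ldots,f_{kn})$.
\end{theorem}
By the Fan dominance theorem \cite[Theorem IV.2.2]{Bhatia}, these diagonal matrices maximize every unitarily invariant norm of $\E(\sum_{k}X_{k})^{p}$. In case (ii) the spectra need not be related to each other. If in that case $a_{ki}=\lambda_{i}(\E X_{k})/L_{k}$, then $\sum_{i}a_{ki}\leq 1$. So for each $k$ the events $\{f_{ki}=L_{k}\}$ can be chosen disjoint, and the maximizers then also have rank at most one.

The theorem of Boedihardjo \cite[Theorem 1.1]{Boedihardjo} is the case $a_{ki}=\alpha_{k}$ and $r=n$. It states that if $\|X_{k}\|\leq L_{k}$ and $\|\E X_{k}\|=\alpha_{k}L_{k}$, then
\begin{equation}\label{old}
\E\tr\Big(\sum_{k=1}^{N}X_{k}\Big)^{p}\leq n\,\E\Big(\sum_{k=1}^{N}f_{k}\Big)^{p},
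\end{equation}
where the $f_{k}\in\{0,L_{k}\}$ are independent and $\mathbb{P}(f_{k}=L_{k})=\alpha_{k}$. Theorem \ref{main} improves this in two ways. First, the trace can be removed: under the same hypotheses, $r=1$ gives
\[\Big\|\E\Big(\sum_{k=1}^{N}X_{k}\Big)^{p}\Big\|\leq\E\Big(\sum_{k=1}^{N}f_{k}\Big)^{p}.\]
Second, the bound uses all the eigenvalues of the expectations. For instance, if $\|X_{k}\|\leq 1$ and $\E X_{k}=M$ for all $k$, the formula for the moments of a binomial variable gives
\[\E\tr\Big(\sum_{k=1}^{N}X_{k}\Big)^{p}\leq\sum_{j=1}^{p}S(p,j)\,N(N-1)\cdots(N-j+1)\tr M^{j},\]
where $S(p,j)$ are the Stirling numbers of the second kind. This bound does not involve the dimension, and it is attained for every $0\leq M\leq I$. The bound (\ref{old}) has $n\|M\|^{j}$ in place of $\tr M^{j}$.

For arbitrary ranks and spectra we lose a factor whose $p$th root tends to $1$. We do not know whether any factor is needed.
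\begin{theorem}\label{general}
If the assumption that \textup{(i)} or \textup{(ii)} holds is dropped from Theorem \ref{main}, then \textup{(\ref{concl})} holds with its right hand side multiplied by $p^{2}+p+1$.
\end{theorem}
The last result determines which functions can replace $x^{p}$ in Theorem \ref{main}. In particular, no non-integer $p>0$ is allowed.
\begin{theorem}\label{functions}
For a continuous $\varphi:[0,\infty)\to[0,\infty)$, the following are equivalent.
\begin{enumerate}[(a)]
\item There are $c_{0},c_{1},\ldots\geq 0$ with $\varphi(x)=\sum_{p\geq 0}c_{p}x^{p}$ for all $x\geq 0$.
\item Theorem \ref{main} holds for all $n,N$ with $\varphi(x)$ in place of $x^{p}$.
\item $\|\E\varphi(\sum_{k}X_{k})\|\leq\E\varphi(\sum_{k}f_{k})$ for all $n,N$ and all $X_{k},f_{k}$ as in \textup{(\ref{old})}.
\end{enumerate}
\end{theorem}
The trace alone behaves differently. Kumar and Meka \cite[Theorem 9]{KM} recently proved a trace inequality for two matrices and functions with convex second derivative. Applied to one summand at a time, it extends (\ref{old}) to real $p\geq 3$, still in terms of $n$ and the norms $\|\E X_{k}\|$. We do not settle the case $r=n$ of (\ref{concl}) for non-integer $p$. Dimension-free moment bounds are given by the noncommutative Rosenthal and Burkholder inequalities \cite{JZ,JOWZ}, whose constants have optimal order in $p$. Tail bounds with a trace in place of the dimension are given in \cite{HKZ}. These results do not identify the exact maximum.

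We prove Theorem \ref{main} by bounding the singular values of $\E X_{k_{1}}\cdots X_{k_{p}}$. For products indexed by pairings, there is a trace bound of Buchholz \cite{Buchholz} and there are operator norm bounds in \cite{HT} and \cite[Section 4]{BC}. The idea of cutting a product in two and applying the Cauchy-Schwarz inequality is taken from \cite{Buchholz}. The main new step is Lemma \ref{twosided}, which controls the eigenvalues associated with each half. In case (ii) we follow the scheme of Nelson and Nguy\~{\^e}n \cite{NN}, which alternates between cuts with two edges and pairs of edge-disjoint spanning trees. What we add there is control of all the singular values instead of the operator norm.

\section{Proof of the main results}
Let $\mathcal{D}$ be the set of $x\in\mathbb{R}^{n}$ with $x_{1}\geq\ldots\geq x_{n}\geq 0$. Products and quotients of vectors are taken coordinatewise. Let $\mathbf{1}_{r}\in\mathcal{D}$ consist of $r$ ones followed by zeros. For $x,y\in\mathcal{D}$, write $x\wm y$ if $\sum_{i\leq r}x_{i}\leq\sum_{i\leq r}y_{i}$ for all $r$. Summation by parts, applied twice, shows that
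\begin{equation}\label{abel}
x\wm y\ \text{ and }\ x'\wm y'\quad\Longrightarrow\quad xx'\wm yy'.
\end{equation}
For an $n\times n$ matrix $A$, let $s(A)\in\mathcal{D}$ be its vector of singular values, and put $s_{n+1}(A)=0$. We write $A\wm x$ for $s(A)\wm x$, and $|A|_{2}$ for the Hilbert-Schmidt norm. Projections are orthogonal, and a contraction is a matrix of operator norm at most $1$.

\begin{lemma}[Ky Fan, Horn; see \cite{Bhatia}, Chapters II--IV]\label{fan}
The sum $\sum_{i\leq r}s_{i}(A)$ is the maximum of $|\tr PAU|$ over projections $P$ of rank $r$ and unitaries $U$. If $A$ is positive semidefinite, the maximum is attained with $U=I$. Moreover, $A+B\wm s(A)+s(B)$ and $AB\wm s(A)s(B)$.
\end{lemma}
\begin{lemma}[Nash-Williams \cite{NW}, Tutte \cite{Tutte}]\label{trees}
A finite multigraph contains two edge-disjoint spanning trees if, for every partition of its vertices into $m$ nonempty classes, at least $2(m-1)$ edges join different classes.
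\end{lemma}
\begin{lemma}[Bernstein; see \cite{Widder}, Chapter IV]\label{bernstein}
A smooth function on $[0,\infty)$ which is nonnegative together with all its derivatives is the sum of its Taylor series at $0$ on all of $[0,\infty)$.
\end{lemma}

\begin{lemma}\label{sandwich}
Let $a,b\in\mathcal{D}$. Let $F$ be a bounded random matrix with $\E FF^{*}\wm a$ and $\E F^{*}F\wm a$. If $B\wm b$ is deterministic and positive semidefinite, then $\E FBF^{*}\wm ab$.
\end{lemma}
\begin{proof}
Write $B=\sum_{j=1}^{n}(s_{j}(B)-s_{j+1}(B))Q_{j}$, where $Q_{j}$ is a projection of rank $j$. If $P$ is a projection of rank $r$, then
\[\E\tr PFQ_{j}F^{*}\leq\min(\tr P\,\E FF^{*},\ \tr Q_{j}\E F^{*}F)\leq\sum_{i\leq\min(r,j)}a_{i}.\]
Summing over $j$ and using (\ref{abel}), we get
\[\E\tr PFBF^{*}\leq\sum_{i\leq r}a_{i}s_{i}(B)\leq\sum_{i\leq r}a_{i}b_{i}.\qedhere\]
\end{proof}

Fix independent random elements $\omega_{1},\ldots,\omega_{N}$ and vectors $a_{1},\ldots,a_{N}\in\mathcal{D}$. A \emph{word} with \emph{labels} $k_{1},\ldots,k_{q}$ is a product $Z_{1}\cdots Z_{q}$ of random contractions such that, for each $t$, the matrix $Z_{t}$ is a function of $\omega_{k_{t}}$ and
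\[\E Z_{t}Z_{t}^{*}\wm a_{k_{t}},\qquad\E Z_{t}^{*}Z_{t}\wm a_{k_{t}}.\]
Given a sequence of labels, $K$ denotes the set of labels that occur in it. We write $\E_{J}$ for integration over the $\omega_{k}$ with $k\in J$.

\begin{lemma}\label{twosided}
Let $Z_{1}\cdots Z_{q}$ be a word, and let $J\subset K$ be a set of labels each of which occurs at least twice. Put
\[F=\E_{J}(Z_{1}\cdots Z_{q}),\qquad b=\prod_{k\in K\setminus J}a_{k}\prod_{k\in J}a_{k}^{2}.\]
Then $\E FF^{*}\wm b$ and $\E F^{*}F\wm b$.
\end{lemma}
\begin{proof}
We may add $\epsilon>0$ to all coordinates of all the $a_{k}$ and let $\epsilon\to 0$ at the end. So we assume that these coordinates are positive and that
\[\E Z_{t}Z_{t}^{*}+\epsilon I\wm a_{k_{t}},\qquad\E Z_{t}^{*}Z_{t}+\epsilon I\wm a_{k_{t}}.\]
We prove the two assertions together by induction on $q$. For $q=0$ we have $F=I$ and $b=\mathbf{1}_{n}$.

Let $q\geq 1$, and let $c\geq 0$ be the least number such that both $\E FF^{*}\wm cb$ and $\E F^{*}F\wm cb$. We must show that $c\leq 1$. The adjoint $Z_{q}^{*}\cdots Z_{1}^{*}$ is a word satisfying the same assumptions. Passing to it if necessary, we find $r\geq 1$ and a projection $P$ of rank $r$ with
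\begin{equation}\label{extremal}
\tr P\,\E FF^{*}=c\sum_{i\leq r}b_{i}.
\end{equation}
Let $k=k_{q}$, $Z=Z_{q}$ and $G=\E_{J\setminus\{k\}}(Z_{1}\cdots Z_{q-1})$. The induction hypothesis applies to $G$.

\emph{Case 1: $k\notin J$ and $k$ occurs among $k_{1},\ldots,k_{q-1}$.} Then $F=GZ$, so $FF^{*}\leq GG^{*}$. Since $\E GG^{*}\wm b$, (\ref{extremal}) gives $c\leq 1$.

\emph{Case 2: $k\notin J$ and $k$ does not occur among $k_{1},\ldots,k_{q-1}$.} Then $F=GZ$ with $G$ and $Z$ independent. We have $\E GG^{*}\wm b/a_{k}$ and $\E G^{*}G\wm b/a_{k}$. By Lemma \ref{sandwich},
\[\E FF^{*}=\E\big(G(\E ZZ^{*})G^{*}\big)\wm b,\]
and again $c\leq 1$.

\emph{Case 3: $k\in J$.} Then $F=\E_{\{k\}}(GZ)$. Since $k$ occurs among $k_{1},\ldots,k_{q-1}$, we have $\E GG^{*}\wm b/a_{k}$. Let
\[M=\E Z^{*}Z+\epsilon I,\qquad R=\E F^{*}PF.\]
The matrix $F$ does not depend on $\omega_{k}$. Integrating over $\omega_{k}$ first, we obtain
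\begin{align*}
0&\leq\E|PG-PFM^{-1}Z^{*}|_{2}^{2}\\
&=\tr P\,\E GG^{*}-2\tr RM^{-1}+\tr RM^{-1}(\E Z^{*}Z)M^{-1}\\
&\leq\tr P\,\E GG^{*}-\tr RM^{-1}.
\end{align*}
Therefore
\begin{equation}\label{upper}
\tr RM^{-1}\leq\sum_{i\leq r}\frac{b_{i}}{a_{ki}}.
\end{equation}

We now bound the same trace from below. Let $m=s(M)$. Let $\rho_{1},\ldots,\rho_{n}$ be the diagonal entries of $R$ in an orthonormal basis in which $M=\mathrm{diag}(m_{1},\ldots,m_{n})$. We have $0\leq R\leq\E F^{*}F\wm cb$, and $\tr R=c\sum_{i\leq r}b_{i}$ by (\ref{extremal}). So
\[\sum_{i\leq j}\rho_{i}\leq c\sum_{i\leq\min(j,r)}b_{i}\quad(1\leq j\leq n),\]
with equality for $j=n$. Since $1/m_{i}$ is nondecreasing in $i$, summation by parts gives the first inequality in
\[\tr RM^{-1}=\sum_{i=1}^{n}\frac{\rho_{i}}{m_{i}}\geq c\sum_{i\leq r}\frac{b_{i}}{m_{i}}\geq c\sum_{i\leq r}\left(\frac{2b_{i}}{a_{ki}}-\frac{b_{i}m_{i}}{a_{ki}^{2}}\right)\geq c\sum_{i\leq r}\frac{b_{i}}{a_{ki}}.\]
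The second inequality follows from $(m_{i}-a_{ki})^{2}\geq 0$. The third follows from (\ref{abel}), because $m\wm a_{k}$ and, as $k\in J$, the vector $b/a_{k}^{2}$ lies in $\mathcal{D}$. Comparing with (\ref{upper}), we get $c\leq 1$.
\end{proof}

\begin{lemma}\label{proportional}
Suppose that $a_{k}=\alpha_{k}\mu$ for all $k$, where $\alpha_{k}\geq 0$ and $\mu\in\mathcal{D}$. If every label of the word $Z_{1}\cdots Z_{q}$ occurs at least twice, then
\[\E Z_{1}\cdots Z_{q}\wm\prod_{k\in K}a_{k}.\]
\end{lemma}
\begin{proof}
Mark the first and the last occurrence of each label. This marks $2|K|$ distinct positions. Choose $t$ such that exactly $|K|$ of them lie in $\{1,\ldots,t\}$. Let $J_{1}$ be the set of labels that occur only in positions up to $t$. Let $J_{2}$ be the set of those that occur only after $t$, and let $J_{0}=K\setminus(J_{1}\cup J_{2})$. Counting the marks on each side gives
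\[|J_{0}|+2|J_{1}|=|K|=|J_{0}|+2|J_{2}|.\]
Let $F=\E_{J_{1}}(Z_{1}\cdots Z_{t})$ and $G=\E_{J_{2}}(Z_{t+1}\cdots Z_{q})$. By independence, $\E Z_{1}\cdots Z_{q}=\E FG$. By Lemma \ref{twosided},
\[\E FF^{*}\wm\beta_{1}\mu^{|K|},\qquad\E G^{*}G\wm\beta_{2}\mu^{|K|},\qquad\text{where }\beta_{l}=\prod_{k\in J_{0}}\alpha_{k}\prod_{k\in J_{l}}\alpha_{k}^{2}.\]
For a projection $P$ of rank $r$ and a unitary $U$, the Cauchy-Schwarz inequality gives
\[|\E\tr PFGU|\leq\big(\E|PF|_{2}^{2}\big)^{\frac{1}{2}}\big(\E|GUP|_{2}^{2}\big)^{\frac{1}{2}}\leq\sqrt{\beta_{1}\beta_{2}}\sum_{i\leq r}\mu_{i}^{|K|}.\]
Since $\sqrt{\beta_{1}\beta_{2}}=\prod_{k\in K}\alpha_{k}$, the result follows from Lemma \ref{fan}.
\end{proof}

In the next two lemmas, $a_{1},\ldots,a_{N}\in\mathcal{D}$ are arbitrary, and $x_{1},\ldots,x_{N}$ are independent random vectors in the Euclidean unit ball of $\mathbb{C}^{n}$ with $\E x_{k}x_{k}^{*}\wm a_{k}$.

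\begin{lemma}\label{tree}
Let $T$ be a tree with vertex set $V\subset\{1,\ldots,N\}$. For each edge $e=\{k,l\}$, let $g_{e}=|x_{k}^{*}C_{e}x_{l}|$, where $C_{e}$ is a deterministic contraction. Let $w_{T}=\prod_{e}g_{e}^{2}$. Then for every $k\in V$,
\[\E\,w_{T}x_{k}x_{k}^{*}\wm\prod_{j\in V}a_{j}.\]
\end{lemma}
\begin{proof}
We use induction on $|V|$. The case $|V|=1$ is the assumption on $x_{k}$. Otherwise, delete an edge $e=\{k,l\}$ at $k$. This leaves trees $T'$ and $T''$ with vertex sets $V'\ni k$ and $V''\ni l$. Replacing $C_{e}$ by $C_{e}^{*}$ if necessary, we have $g_{e}=|x_{k}^{*}C_{e}x_{l}|$. Put
\[F=\sqrt{w_{T'}}\,x_{k}x_{k}^{*},\qquad B=C_{e}(\E\,w_{T''}x_{l}x_{l}^{*})C_{e}^{*}.\]
Since $F^{2}\leq w_{T'}x_{k}x_{k}^{*}$, the induction hypothesis gives $\E F^{2}\wm\prod_{j\in V'}a_{j}$ and $B\wm\prod_{j\in V''}a_{j}$. By independence, $\E\,w_{T}x_{k}x_{k}^{*}=\E FBF$. Now apply Lemma \ref{sandwich}.
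\end{proof}

\begin{lemma}\label{rankone}
Let $Y_{k}=x_{k}x_{k}^{*}$. Let $k_{1},\ldots,k_{q}$ be labels, where $q\geq 1$, and let $A_{1},\ldots,A_{q}$ be deterministic matrices with $A_{t}\wm c_{t}\in\mathcal{D}$. Then
\begin{gather}
|\E\tr Y_{k_{1}}A_{1}\cdots Y_{k_{q}}A_{q}|\leq\sum_{i=1}^{n}c_{1i}\cdots c_{qi}\prod_{k\in K}a_{ki},\label{cycle}\\
\E\,Y_{k_{1}}A_{1}\cdots A_{q-1}Y_{k_{q}}\wm c_{1}\cdots c_{q-1}\prod_{k\in K}a_{k}.\label{path}
\end{gather}
\end{lemma}
\begin{proof}
By Lemma \ref{fan}, (\ref{path}) follows from (\ref{cycle}) by taking $A_{q}=UP$ and $c_{q}=\mathbf{1}_{r}$. We prove (\ref{cycle}) by induction on $q$. It is invariant under rotation of the positions $1,\ldots,q$, which we place on a circle.

\emph{Case 1: there is a nonempty proper arc of positions whose labels do not occur outside it.} Rotate so that this arc is $\{1,\ldots,j\}$, where $j<q$. Let $K'$ be its set of labels, and let $B=\E\,Y_{k_{1}}A_{1}\cdots A_{j-1}Y_{k_{j}}$. By the induction hypothesis in the form (\ref{path}), Lemma \ref{fan} and (\ref{abel}),
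\[A_{q}BA_{j}\wm c_{q}c_{1}\cdots c_{j}\prod_{k\in K'}a_{k}.\]
By independence, the left hand side of (\ref{cycle}) equals
\[|\E\tr Y_{k_{j+1}}A_{j+1}\cdots A_{q-1}Y_{k_{q}}(A_{q}BA_{j})|.\]
The induction hypothesis for these $q-j$ positions gives (\ref{cycle}).

\emph{Case 2: there is no such arc.} This includes $q=1$. By the singular value decomposition,
\[A_{t}=\sum_{j=1}^{n}(s_{j}(A_{t})-s_{j+1}(A_{t}))V_{tj},\]
where $V_{tj}$ is a contraction of rank $j$. The vector $s(A_{t})$ is the same combination of the vectors $\mathbf{1}_{j}$. So by multilinearity and (\ref{abel}), we may assume that each $A_{t}$ is a contraction of rank $r_{t}$ and that $c_{t}=\mathbf{1}_{r_{t}}$. Rotate so that $r=r_{q}$ is the least of these ranks. The right hand side of (\ref{cycle}) is then $\sum_{i\leq r}\prod_{k\in K}a_{ki}$.

Consider the multigraph on $K$ with edges $e_{t}=\{k_{t},k_{t+1}\}$, $1\leq t\leq q$, where $k_{q+1}=k_{1}$ and loops are allowed. If $K'$ is a nonempty proper subset of $K$, then the positions with labels in $K'$ form at least two maximal arcs. So at least four edges leave $K'$. Hence for a partition of $K$ into $m\geq 2$ classes, at least $2m$ edges join different classes, and at least $2m-1$ of them differ from $e_{q}$. By Lemma \ref{trees}, there are edge-disjoint spanning trees $T_{1},T_{2}$ that avoid $e_{q}$. If $|K|=1$, these trees have no edges.

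Put $g_{e_{t}}=|x_{k_{t}}^{*}A_{t}x_{k_{t+1}}|\leq 1$. Let $P_{1}$ and $P_{2}$ be the projections onto the ranges of $A_{q}$ and $A_{q}^{*}$. They have rank $r$, and $g_{e_{q}}\leq\|P_{1}x_{k_{q}}\|\,\|P_{2}x_{k_{1}}\|$. Therefore
\[|\tr Y_{k_{1}}A_{1}\cdots Y_{k_{q}}A_{q}|=\prod_{t=1}^{q}g_{e_{t}}\leq\sqrt{w_{T_{1}}}\,\|P_{1}x_{k_{q}}\|\cdot\sqrt{w_{T_{2}}}\,\|P_{2}x_{k_{1}}\|.\]
By Lemma \ref{tree}, both $\E\,w_{T_{1}}\|P_{1}x_{k_{q}}\|^{2}$ and $\E\,w_{T_{2}}\|P_{2}x_{k_{1}}\|^{2}$ are at most $\sum_{i\leq r}\prod_{k\in K}a_{ki}$. The Cauchy-Schwarz inequality gives (\ref{cycle}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $Y_{k}=X_{k}/L_{k}$ and $a_{k}=(a_{k1},\ldots,a_{kn})$. By (\ref{hyp}), $0\leq Y_{k}\leq I$ and $\E Y_{k}\wm a_{k}$. For all $k_{1},\ldots,k_{p}$, we claim that
\begin{equation}\label{monomial}
\E\,Y_{k_{1}}\cdots Y_{k_{p}}\wm\prod_{k\in K}a_{k}.
\end{equation}
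In case (i), this is Lemma \ref{proportional} for $\omega_{k}=X_{k}$ and the word of length $2p$ with $Z_{2t-1}=Z_{2t}=Y_{k_{t}}^{1/2}$. In case (ii), write $Y_{k}=x_{k}x_{k}^{*}$ with $x_{k}$ a Borel function of $Y_{k}$, and apply (\ref{path}) with $A_{t}=I$.

On the scalar side,
\[\E f_{k_{1}i}\cdots f_{k_{p}i}=L_{k_{1}}\cdots L_{k_{p}}\prod_{k\in K}a_{ki}.\]
Multiply (\ref{monomial}) by $L_{k_{1}}\cdots L_{k_{p}}$ and sum over $k_{1},\ldots,k_{p}$, using Lemma \ref{fan}. This gives
\[\E\Big(\sum_{k=1}^{N}X_{k}\Big)^{p}\wm v,\qquad\text{where }v_{i}=\E\Big(\sum_{k=1}^{N}f_{ki}\Big)^{p}\text{ and }v\in\mathcal{D},\]
which is (\ref{concl}). If $X_{k}=\mathrm{diag}(f_{k1},\ldots,f_{kn})$, then the matrix on the left is $\mathrm{diag}(v_{1},\ldots,v_{n})$, so equality holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
Keep the notation above, fix $k_{1},\ldots,k_{p}$, and let $b=\prod_{k\in K}s(\E Y_{k})$. By (\ref{abel}), $b\wm\prod_{k\in K}a_{k}$. So it suffices to show that
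\[\E\,Y_{k_{1}}\cdots Y_{k_{p}}\wm(p^{2}+p+1)b,\]
and then to sum as before.

For each $k\in K$, choose an orthonormal basis of eigenvectors of $\E Y_{k}$, in order of decreasing eigenvalues. Let $P_{j}$ be the projection onto the orthogonal complement of the first $j$ vectors of all these bases. Then $P_{0}=I$, and $D_{j}=P_{j-1}-P_{j}$ is a projection of rank at most $p$. The matrices $Y_{k,j}=P_{j-1}Y_{k}P_{j-1}$ satisfy $\|\E Y_{k,j}\|\leq s_{j}(\E Y_{k})$.

Let $C_{0},\ldots,C_{p}$ be deterministic contractions. Apply Lemma \ref{proportional} with $\mu=\mathbf{1}_{n}$, $\alpha_{k}=s_{j}(\E Y_{k})$, $Z_{2t-1}=Y_{k_{t},j}^{1/2}$ and $Z_{2t}=Y_{k_{t},j}^{1/2}C_{t}$. We obtain
\begin{equation}\label{flat}
\|\E\,C_{0}Y_{k_{1},j}C_{1}\cdots Y_{k_{p},j}C_{p}\|\leq b_{j}.
\end{equation}
The same bound holds for every rotation of $k_{1},\ldots,k_{p}$.

Let $W_{j}=\E\,P_{j}Y_{k_{1}}P_{j}\cdots Y_{k_{p}}P_{j}$. Replace $P_{j-1}$ by $P_{j}$ in one position at a time. This writes $W_{j-1}-W_{j}$ as a sum of $p+1$ matrices of the form appearing in (\ref{flat}), each having some $C_{t}=D_{j}$. Let $H$ be one of them and let $U$ be unitary. By cyclicity of the trace, $\tr HU=\tr D_{j}H'$, where $H'$ has the form in (\ref{flat}) for a rotation of the labels. So $|\tr HU|\leq pb_{j}$, and hence $\sum_{i}s_{i}(H)\leq pb_{j}$. Also $\|W_{r}\|\leq b_{r}$ by (\ref{flat}). Since $W_{0}=\sum_{j=1}^{r}(W_{j-1}-W_{j})+W_{r}$,
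\[\sum_{i\leq r}s_{i}(W_{0})\leq p(p+1)\sum_{j\leq r}b_{j}+rb_{r}\leq(p^{2}+p+1)\sum_{j\leq r}b_{j}.\qedhere\]
\end{proof}

For Theorem \ref{functions} we need examples whose moments first differ from the scalar moments at a prescribed order.

\begin{lemma}\label{examples}
For every integer $m\geq 1$, there are finitely valued $X_{k},f_{k}$ as in \textup{(\ref{old})} and a unit vector $u$ such that
\[\E\Big(\sum_{k}f_{k}\Big)^{j}-\E\,u^{*}\Big(\sum_{k}X_{k}\Big)^{j}u\]
is zero for $0\leq j<m$ and positive for $j=m$.
\end{lemma}
\begin{proof}
For $m=1$, take $X_{1}=\mathrm{diag}(0,1)$, $f_{1}=1$ and $u=(1,0)^{T}$.

Let $m\in\{2d,2d+1\}$ with $d\geq 1$. We work in $\ell^{2}(\{0,1\}^{d})$. Let $\sigma_{k}$ be the permutation matrix that flips the $k$th coordinate. Let $u$ and $v$ be the basis vectors at $(0,\ldots,0)$ and $(1,\ldots,1)$, and let $Q=I-vv^{*}$. Let $\varepsilon_{1},\ldots,\varepsilon_{d}$ be independent uniform signs, and put
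\[A=\sum_{k=1}^{d}\varepsilon_{k}\sigma_{k},\qquad\xi=\sum_{k=1}^{d}\varepsilon_{k}.\]
Then $\E\,u^{*}A^{j}u=\E\xi^{j}$ for all $j$, since both sides count the sequences in $\{1,\ldots,d\}^{j}$ in which every index occurs an even number of times. Moreover,
\begin{equation}\label{distance}
v^{*}A^{j}u=0\quad(0\leq j<d),\qquad|v^{*}A^{d}u|=d!.
\end{equation}

If $m=2d$, take $X_{k}=I+\varepsilon_{k}Q\sigma_{k}Q$ and $f_{k}=1+\varepsilon_{k}$ for $1\leq k\leq d$, so that $L_{k}=2$ and $\alpha_{k}=\frac{1}{2}$. The two sums are $dI+QAQ$ and $d+\xi$. For $j\geq 1$, expand each $Q=I-vv^{*}$ in $u^{*}(QAQ)^{j}u=u^{*}A(QA)^{j-1}u$. By (\ref{distance}), a term containing $vv^{*}$ vanishes unless there are at least $d$ factors $A$ before the first $vv^{*}$ and at least $d$ after the last. So $\E\xi^{j}-\E\,u^{*}(QAQ)^{j}u$ is $0$ for $j<2d$ and $(d!)^{2}$ for $j=2d$.

If $m=2d+1$, take $X_{k}=I+\varepsilon_{k}\sigma_{k}$ and $f_{k}=1+\varepsilon_{k}$ for $1\leq k\leq d$, together with $X_{d+1}=Q$ and $f_{d+1}=1$. The two sums are $(d+1)I+A-vv^{*}$ and $d+1+\xi$. By the same argument, $\E\xi^{j}-\E\,u^{*}(A-vv^{*})^{j}u$ is $0$ for $j\leq 2d$ and $(d!)^{2}$ for $j=2d+1$.

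In both cases the lemma follows from the binomial theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{functions}]
Multiplying (\ref{concl}) by $c_{p}$ and summing over $p$, with Lemma \ref{fan}, shows that (a) implies (b). Taking $a_{ki}=\alpha_{k}$ and $r=1$ shows that (b) implies (c).

Assume (c) and fix $m\geq 1$. With $X_{k},f_{k},u$ from Lemma \ref{examples}, define a finitely supported signed measure $\nu$ on $[0,\infty)$ by
\[\int\psi\,d\nu=\E\psi\Big(\sum_{k}f_{k}\Big)-\E\,u^{*}\psi\Big(\sum_{k}X_{k}\Big)u.\]
For $x,t>0$, apply (c) to the matrices $tX_{k}$ together with the deterministic summand $xI$. This gives
\[\int\varphi(x+ty)\,d\nu(y)\geq 0.\]
The same inequality then holds for $\varphi_{\delta}(x)=\int\varphi(x+z)\eta_{\delta}(z)\,dz$, where $\eta_{\delta}$ is a smooth probability density with compact support in $(0,\delta)$. The function $\varphi_{\delta}$ is smooth and nonnegative on $[0,\infty)$. The moments of $\nu$ of order less than $m$ vanish, and its $m$th moment is positive. So dividing by $t^{m}$ and letting $t\to 0$, we get $\varphi_{\delta}^{(m)}(x)\geq 0$ by Taylor's formula.

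As $m$ was arbitrary, Lemma \ref{bernstein} gives $\varphi_{\delta}(x)=\sum_{p}c_{p,\delta}x^{p}$ with $c_{p,\delta}\geq 0$. For $\delta<1$ and every $R>0$, we have $c_{p,\delta}\leq R^{-p}\max_{[0,R+1]}\varphi$. Choose a sequence $\delta\to 0$ along which each $c_{p,\delta}$ converges to some $c_{p}\geq 0$. Since $\varphi_{\delta}\to\varphi$ pointwise, dominated convergence gives (a).
\end{proof}

\end{document}
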